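# Minimizing Sparse Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a perceptron with integer weights is the sum of their magnitudes. Boosting learns a perceptron of size $s$ by one of size roughly $s^2$, and one might hope to remove this loss by querying the target or by simplifying the hypothesis afterwards. We show that, unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time algorithm always achieves size $s^{1.01}$, even when it is handed the target with its weights written in unary. The bound holds for ordinary perceptrons and for every fixed higher order, and it extends to PAC learning with membership queries. For monotone ordinary perceptrons whose minimal positive examples have at most a fixed number $d$ of ones, we find the best guarantee up to an absolute constant $C$. Size $2ds$ is achievable and, under the same assumption, size $ds/C$ is not.

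## 1 Introduction

A classifier that adds a few small integers and compares the total with a threshold can be checked by hand. Jackson and Craven (1996) proposed such *sparse perceptrons* as understandable hypotheses. They showed that boosting fits $m$ examples of a target of size $s$ with $O(s^2\log m)$ nonzero real weights. Boosting by majority (Freund, 1995) gives the same bound on size, with integer weights.

We ask whether the size can be brought back near $s$ when information about the target is no obstacle. In the most favorable case, the algorithm is given a single majority gate, with repeated inputs allowed, and must find an equivalent gate with few wires. We prove that this problem is NP-hard to approximate within a polynomial factor. We also prove that, for monotone targets of any fixed *width* (defined below), rounding a linear program is optimal up to an absolute constant unless $\mathrm{RP}=\mathrm{NP}$.

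Finding small integer weights is an old problem in threshold logic (Muroga, 1971), integer programming (Bradley et al., 1974) and voting theory (Kurz, 2012). If the given weights are in binary, even deciding whether an input matters encodes Subset Sum. That difficulty disappears for unary weights, where equivalence can be tested efficiently. Similarly, some representation can be found efficiently from a list of the minimal positive examples (Peled & Simeone, 1985). We know of no earlier hardness result for either form of input, even for exact minimization.

In learning theory, Pitt and Valiant (1988) showed that perceptrons with 0/1 weights are hard to learn properly from random examples. Membership queries remove this hardness whenever the weights are nonnegative and bounded by a constant (see Abasi et al., 2014). Hardness of proper learning in the presence of such queries is known for DNF formulas (Feldman, 2009) and decision trees (Koch et al., 2023). Our results establish it for one threshold gate, with a polynomial gap.

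## 2 Size and Width

We use the definitions of Jackson and Craven. A *$k$-perceptron representation* of $f:\{0,1\}^n\to\{-1,+1\}$ has the form $f=\mathrm{sign}(h_1+\dots+h_s)$. Each $h_i$ is a $\pm1$-valued conjunction of at most $k$ inputs, or the negation of one. Constants and repetitions are allowed, and the sum is never zero. The *size* of the representation is $s$, and the size of $f$ is the least size of a representation. Representations are written as lists, so their weights are in unary.

For $k=1$ it is convenient to write $f(x)=\mathrm{sign}(w\cdot x-\theta)$, with $w$ integral and $\theta$ real. A representation of size $s$ gives such a $w$ with $\sum|w_i|\le s$. Conversely, such a $w$ gives a representation of size at most $\max(1,2\sum|w_i|)$. To see this, move $\theta$ to a half-integer and write $2(w\cdot x-\theta)=w_0+\sum w_i(2x_i-1)$. If $f$ is not constant, then $|w_0|<\sum_{i\ge1}|w_i|$.

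The *width* of a monotone function is the largest number of ones in a minimal positive example.

## 3 The Minimization Algorithm

In this section we describe three kinds of access to the target and give an upper bound for each. The techniques are standard. Section 4 shows that they cannot be substantially improved.

### 3.1 Access to the Target

An algorithm receives $n$, a bound $s$ on the size of the target $f$, and a bound $d$ on its width when one is promised. It must output a representation, and it may be randomized with success probability $2/3$.

- In the *explicit model* it is given a representation of $f$ and must output another representation of $f$.
- In the *exact model* (Angluin, 1988), which we use only for $k=1$, it must also output a representation of $f$. It may ask for values of $f$ (*membership queries*). It may also propose linear threshold functions with rational weights and receive counterexamples (*equivalence queries*).
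- In the *PAC model with queries* it receives examples from an arbitrary distribution and may ask membership queries. Its output must have error at most $\epsilon$.

The algorithm is *efficient* if its running time is polynomial in $n$, $s$, $1/\epsilon$ and the length of any given representation.

**Lemma 1** *Given a 1-perceptron representation of $f$ and a rational vector $v$, one can find in polynomial time a positive example minimizing $v\cdot x$ and a negative example maximizing it.*

*Proof.* The given linear form has polynomially many possible partial sums. For each prefix of the inputs and each partial sum, dynamic programming finds the extreme values of the corresponding partial sum of $v\cdot x$. ∎

In particular, a representation of $f$ lets us answer equivalence queries.

### 3.2 Scaling and Rounding

**Theorem 1** *In each of the three models there is an efficient algorithm that outputs size at most $2ds$ for every monotone 1-perceptron of size at most $s$ and width at most $d$, where $d\ge1$.*

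*Proof.* Minimize $\sum w_i$ over real $w\ge0$ and $\theta$, subject to $w\cdot x\ge\theta+1$ on positive examples and $w\cdot x\le\theta$ on negative ones. The optimum is at most $s$, because a negative weight in a monotone target belongs to an irrelevant input and can be dropped.

Put $w'_i=\lfloor dw_i\rfloor$. On negative examples, $w'\cdot x\le d\theta$. On a minimal positive example rounding loses less than $d$, so $w'\cdot x>d\theta$, and this inequality persists on larger inputs. Thus $w'$ with threshold $\lfloor d\theta\rfloor+\frac12$ is correct and gives size at most $2ds$.

In the explicit model, Lemma 1 is a separation oracle, so the ellipsoid method solves the program (Grötschel et al., 1988). In the exact model, the perceptron algorithm first finds a representation of polynomial size after at most $(n+1)s^2$ counterexamples (Novikoff, 1962).

In the PAC model, we use queries to replace each positive training example by a minimal one below it, and solve the program on the resulting sample. There are at most $(2n+3)^{2ds}$ possible outputs, so $O(\epsilon^{-1}ds\log(2n))$ examples suffice (Blumer et al., 1987). ∎

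## 4 The Lower Bound

We first construct targets for which it is hard to find a small consistent hypothesis. We then convert this into lower bounds for the three models.

**Theorem 2** *There is an absolute constant $C_0$ for which the following holds. Let $\psi$ be a 3-CNF formula with at most $N\ge3$ variables and at most $N$ clauses, and let $\Lambda\ge1$ be an integer. In time $\mathrm{poly}(N,\Lambda)$ one can compute a representation of a monotone 1-perceptron $f$ and an integer $s=O(\Lambda^{86}N^{72})$. There is also a set $S$ of inputs such that:*

*(a) If $\psi$ is satisfiable, then $f$ has size at most $s$.*

*(b) If $\psi$ is unsatisfiable, $W$ is integral, and $\mathrm{sign}(W\cdot x-\Theta)=f(x)$ for all $x\in S$, then $\sum|W_i|\ge\Lambda s/C_0$.*

*The construction has two versions. In the first, $f$ has width at most $60\Lambda+5$ and $S$ can be listed in time $2^{O(\Lambda)}\mathrm{poly}(N)$. In the second, $S$ can be listed in time $\mathrm{poly}(N,\Lambda)$.*

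The difficulty is that we must define $f$ on the whole cube without knowing a satisfying assignment, although any small representation must reveal one. We will attach a weight vector to each of a family of solutions to a linear system, in such a way that all these vectors compute the same function. A fractional solution is easy to find and supplies the given representation. An integer solution supplies a small one.

### 4.1 Equations Without Small Solutions

Fix a prime $p$ with $\Lambda N<p\le2\Lambda N$. It is odd. The next lemma encodes an assignment by tables whose power sums have low degree. This idea is due to OpenAI (2026), who used it for the closest vector problem. Our tables are ordinary multisets, which permits a short proof.

**Lemma 2** *In time $\mathrm{poly}(p)$ one can construct a system $\mathcal E$ of equations $z_i+z_j=z_l$ in variables $z_0,\dots,z_{t-1}$, where $p^2\le t=O(p^4)$, and a linear map $(\xi,q)\mapsto z(\xi,q)$ from $\mathbb Q^r\times\mathbb Q$ to solutions of $\mathcal E$, where $r\le3Np^2$. The coefficients of the map are multiples of $1/p$ of magnitude at most $p$, and $z_0(\xi,q)=q$, $z_1(\xi,q)=0$. Moreover:*

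*(i) $z(0,1)\ge0$.*

*(ii) If $\psi$ is satisfiable, then $z(\xi,1)$ is nonnegative and integral for some $\xi\in\{0,1\}^r$.*

*(iii) If $\mathcal E$ has a nonnegative integer solution with $1\le z_0\le\Lambda$, then $\psi$ is satisfiable.*

*Proof.* Take an unknown $\xi_{\Gamma,\ell,\alpha,\beta}$ for each clause $\Gamma$, each literal $\ell\in\Gamma$, and each $\alpha,\beta\in\mathbb F_p$. Regard it as the multiplicity of $\beta$ in a multiset $T_{\Gamma,\ell}(\alpha)$. Identify the variables of $\psi$ with distinct elements of $\mathbb F_p$. We impose four conditions, with congruences taken modulo $p$.

1. For all $\Gamma,\alpha$, the sum $\sum_{\ell,\beta}\xi_{\Gamma,\ell,\alpha,\beta}$ is at most $q$ and is congruent to $q$.
2. For all $\alpha,\beta$, the residue of $\sum_\ell\xi_{\Gamma,\ell,\alpha,\beta}$ does not depend on $\Gamma$.
3. If $\ell$ asserts that variable $\alpha$ has value $\sigma\in\{0,1\}$, then $\xi_{\Gamma,\ell,\alpha,\beta}\equiv0$ for $\beta\ne\sigma$.
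4. For all $\Gamma,\ell$ and $0\le j\le\Lambda$, the function $\alpha\mapsto\sum_\beta\beta^j\xi_{\Gamma,\ell,\alpha,\beta}$ is a polynomial over $\mathbb F_p$ of degree at most $jN$. Here $0^0=1$.

Each instance of condition 4 consists of at most $p$ linear congruences.

Suppose $\psi$ is satisfiable. Interpolate a satisfying assignment by a polynomial $g$ of degree less than $N$. In each clause choose a true literal $\ell$ and put $T_{\Gamma,\ell}(\alpha)=\{g(\alpha)\}$, leaving the other multisets empty. The conditions hold with $q=1$.

Conversely, suppose they hold for nonnegative integers with $1\le q\le\Lambda$. Since $q<p$, the congruences in conditions 1–3 are equalities. By the case $j=0$ of condition 4, the cardinality $q_{\Gamma,\ell}$ of $T_{\Gamma,\ell}(\alpha)$ does not depend on $\alpha$. By Newton's identities, for $j\le q_{\Gamma,\ell}<p$ the $j$th elementary symmetric function of this multiset is a polynomial in $\alpha$ of degree at most $jN$. Hence there is $G_{\Gamma,\ell}\in\mathbb F_p[X,Y]$, monic in $Y$ and of degree at most $q_{\Gamma,\ell}N$ in $X$, with
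$$G_{\Gamma,\ell}(\alpha,Y)=\prod_{\beta\in T_{\Gamma,\ell}(\alpha)}(Y-\beta)\qquad\text{for all }\alpha\in\mathbb F_p .$$
The products $\prod_{\ell\in\Gamma}G_{\Gamma,\ell}$ have degree at most $qN<p$ in $X$, and by condition 2 they agree at every $X=\alpha$. They are therefore one polynomial $G$, monic of degree $q$ in $Y$.

Let $G^*$ be an irreducible factor of $G$. We may take it to be monic of positive degree in $Y$. In each clause choose $\ell$ so that $G^*$ divides $G_{\Gamma,\ell}$. If $\ell$ asserts that variable $\alpha$ equals $\sigma$, condition 3 makes $G^*(\alpha,Y)$ a positive power of $Y-\sigma$. The chosen literals therefore never conflict, and $\psi$ is satisfiable.

It remains to express the conditions by additions. Take $z_0=q$, a variable $z_1$ with $z_1+z_1=z_1$, and a variable for each coordinate of $\xi$. By repeated addition, introduce the first $p-1$ multiples of $q$ and of each coordinate. Write each congruence as $L(\xi,q)\equiv0$ with coefficients in $\{0,\dots,p-1\}$. Introduce the partial sums of $L$, a variable $c$ standing for $L/p$, its multiples $2c,\dots,pc$, and the equation $pc+z_1=L$. For each inequality introduce its partial sums and a slack variable.

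Condition 4 has $O(p^2)$ congruences with at most $p^2$ terms each, and everything else takes $O(Np^3)$ variables. Thus $t=O(p^4)$. Each variable is a linear function of $(\xi,q)$ of the required form. At $(0,1)$ the slacks equal 1 and all other variables are nonnegative. ∎

### 4.2 One Function With Many Weight Vectors

In the first version of the construction, put $M=10\Lambda$. In the second, let $M$ be the power of two with $20\Lambda^2\le M<40\Lambda^2$.

Call $z$ *admissible* if $z=z(\xi,1)\ge0$ for some $\xi\in\{0,1\}^r$. The entries of an admissible vector are multiples of $1/p$ and are at most $p(r+1)$.

**Nodes.** A *node* is a pair $(F,j)$, where $F\in\{P,Q,R\}$ is its *family* and $0\le j<t$. Give the nodes distinct labels $\bar v\in\{1,\dots,3t\}$. Each node $v$ has an integer linear form $\Phi_v(\xi,\xi')$, a value $y_v$ depending on an admissible $z$, and an offset $\pi_v$, as in Table 1.

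Table 1: The three families of nodes.

| node $v$ | $\Phi_v(\xi,\xi')$ | $y_v$ | $\pi_v$ |
|---|---|---|---|
| $(P,j)$ | $p\,z_j(\xi,0)$ | $z_j$ | 1 |
| $(Q,j)$ | $p\,z_j(\xi',0)$ | 0 | 0 |
| $(R,j)$ | $p\,z_j(\xi,0)+p\,z_j(\xi',0)$ | 0 | 0 |

**Lemma 3** *If $\sum_v\lambda_v\Phi_v$ is identically zero and involves at most two families, then $\sum_v\lambda_vy_v$ is the same for all admissible $z$.*

*Proof.* Put $L_F(\xi)=\sum_j\lambda_{(F,j)}z_j(\xi,0)$. The identity says that $L_P+L_R=L_Q+L_R=0$. One of the three forms is zero, so all are. At $z=z(\xi,1)$ the sum in question equals $\sum_j\lambda_{(P,j)}z_j(0,1)+L_P(\xi)$. ∎

Consider the forms
$$\Phi_u+\Phi_{u'}-\Phi_v\qquad\text{and}\qquad M\Phi_u-i\Phi_v\quad(0\le i\le M)\tag{1}$$
over all nodes $u,u',v$. There are $K=O(p^{12})$ of them. Choose a point of $\{0,\dots,K\}^{2r}$ at which each of these forms is nonzero unless it is identically zero. The coordinates can be chosen in order, since a form excludes at most one value, at its last coordinate with a nonzero coefficient. Let $\Delta_v$ be the value of $\Phi_v$ at this point. Then $|\Delta_v|\le2rp^2K=O(Np^{16})$.

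Two nodes play special roles, $\mathbf 0=(Q,1)$ and $\mathbf 1=(P,0)$. They satisfy $\Delta_{\mathbf 0}=\Delta_{\mathbf 1}=y_{\mathbf 0}=0$ and $y_{\mathbf 1}=1$.

**Items.** We call the inputs of $f$ *items*, and identify an input vector with the set of items equal to 1. Each item has five *digits* $a_4,\dots,a_0$ and has weight
$$w_z=8B^4a_4+B^3a_3+B^2a_2+Ba_1+a_0 ,$$
where $B$ is a power of two fixed below. Digits and weights extend to sets by addition. Put
$$\kappa=12M+7,\qquad J=4\log_2B,\qquad g_j=(-1)^{j+1}(2^{j+1}-1),\qquad\theta=24\kappa B^4+\tfrac12 .$$
The *margin* of a set $Y$ is $w_z(Y)-\theta$. Table 2 lists the first kinds of items, with $v$ ranging over all nodes.

Table 2: Items other than selectors.

| item | copies | $a_4$ | $a_3$ | $a_2$ | $a_1$ | $a_0$ |
|---|---|---|---|---|---|---|
| unit | 1 | 0 | 0 | 0 | 0 | 2 |
| register $[v]$ | 2 | 6 | 0 | 0 | $M\Delta_v$ | $My_v+\pi_v$ |
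| counter $v^+$ | $2M$ | 12 | $\bar v^2$ | $\bar v$ | $\Delta_v$ | $y_v$ |
| counter $v^-$ | $2M$ | 12 | $\bar v^2$ | $\bar v$ | 0 | 0 |
| link $j$, for $0\le j\le J$ | 3 | $\kappa$ | 0 | 0 | 0 | $g_j$ |

Let $o$ be the first copy of $[\mathbf 0]$. The remaining items are *selectors*. A selector is specified by a *base* set $X$ and a number $h$, and has weight $\theta-w_z(X)-h$. Its digits are
$$3\kappa-a_4(X),\quad-a_3(X),\quad-a_2(X),\quad-a_1(X),\quad\tfrac12-h-a_0(X).$$
We use the following selectors.

- $\mathrm{add}_v$, for each node $v$. Its base is $o$ and the second copy of $[v]$, and $h=\frac12+\pi_v$.
- $\mathrm{tie}_v$, for each node $v$. Its base is $o$ and $M$ copies of $v^+$, and $h=\frac32$.
- $\mathrm{low}$ and $\mathrm{high}$. Their base is one copy of $\mathbf 1^-$, and $h=\frac12$ and $h=\frac32$ respectively.

For all admissible $z$, the digits $a_3,\dots,a_0$ of all items other than links are bounded in magnitude by a number $A=O(MNp^{16})$. Put $d_0=6M+5$, and let $B$ be the least power of two with $B\ge4d_0A$. All weights are then positive. The digits $a_4,\dots,a_1$ are integers and do not depend on $z$.

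**Lemma 4** *The function $f(Y)=\mathrm{sign}(w_z(Y)-\theta)$ is the same for all admissible $z$. It is monotone and has width at most $d_0$.*

*Proof.* Margins are never zero, because weights are multiples of $1/p$ with $p$ odd, while $\theta$ is a half-integer. Any four links weigh more than $\theta$.

Suppose $Y$ has at most $d_0$ items, of which at most three are links. The digits $g_j$ contribute less than $6B^4$ in magnitude to its margin. All other digits below $a_4$, together with the $\frac12$ in $\theta$, contribute less than $B^4$. So if $a_4(Y)\ne3\kappa$, the margin has the sign of $a_4(Y)-3\kappa$. A set of exactly $d_0$ items has $a_4\ge6(d_0-1)>3\kappa$. Thus all sets of at least $d_0$ items are positive, which bounds the width. It remains to treat the sets $Y$ as above with $a_4(Y)=3\kappa$.

Suppose such a $Y$ has no selector. Since $\kappa\equiv1\pmod6$, it consists of three links and possibly the unit. Its margin does not involve $z$.

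Otherwise, since every selector has $a_4>2\kappa$, the set $Y$ consists of one selector, a set $X'$ of registers and counters, and possibly the unit. Let the selector have parameters $X$ and $h$. By the choice of $B$, the first nonzero number among $a_3(Y),a_2(Y),a_1(Y)$ determines the sign. We may therefore assume that $X'$ and $X$ agree in the digits $a_4,\dots,a_1$. The margin is then
$$a_0(X')-a_0(X)-h,\quad\text{plus 2 if }Y\text{ contains the unit.}\tag{2}$$

*The selector is low or high.* The digits $a_4$ and $a_2$ force $X'$ to be one counter of the node $\mathbf 1$. Since $y_{\mathbf 1}=1$, (2) does not depend on $z$.

*The selector is $\mathrm{tie}_v$.* Since $a_4(X')=12M+6$, the number $m'$ of counters in $X'$ is at most $M$. Summing over these counters and using the digits $a_3$ and $a_2$ gives
$$\sum(\bar u-\bar v)^2=M\bar v^2-2M\bar v^2+m'\bar v^2=(m'-M)\bar v^2 .$$
Hence $X'$ consists of $M$ counters of the node $v$ and one register $[u]$. If $i$ of the counters are $v^-$, the digit $a_1$ gives $M\Delta_u=i\Delta_v$. The corresponding form in (1) is thus identically zero. The part of (2) that involves $z$ is $My_u-iy_v$, which is constant by Lemma 3.

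*The selector is $\mathrm{add}_v$.* Since $a_2(X')=0$ and $a_4(X')=12$, the set $X'$ consists of two registers $[u]$ and $[u']$. The digit $a_1$ gives $\Delta_u+\Delta_{u'}=\Delta_v$, so $\Phi_u+\Phi_{u'}-\Phi_v$ is identically zero. If $u,u',v$ lie in at most two families, (2) is constant by Lemma 3.

Otherwise exactly one of them, say $(P,j)$, lies in $P$. If it is $v$, then (2) is at most $-(Mz_j+1)-\frac32+2<0$. If it is $u$ or $u'$, then (2) is at least $Mz_j+1-\frac12>0$. In both cases $z_j\ge0$ fixes the sign. ∎

The vector $z^\circ=z(0,1)$ is admissible. The integer weights $pw_{z^\circ}$ and the threshold $p\theta$ give the representation of $f$ that the reduction outputs.

If $\psi$ is satisfiable, some admissible $z$ is integral, and then so is $w_z$. There are $12Mt$ counters and $6t$ registers, each of weight $O(B^4)$. There are $O(t+J)=O(t)$ other items, each of weight $O(MB^4)$. Thus $f$ has size at most
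$$s:=C_1MtB^4$$
for an absolute integer constant $C_1$. This proves part (a) of Theorem 2. Since $B=O(M^2Np^{16})$, we have $s=O(M^9N^4p^{68})=O(\Lambda^{86}N^{72})$. The representation that we output has size at most $ps$, so it can be written in polynomial time.

### 4.3 Recovering a Solution From the Weights

An integer representation need not give equal weights to the copies of a counter, and unequal weights could imitate a fraction. We prevent this by testing many halves of the set of copies.

In the first version, let $\mathcal H$ be the family of all $M$-subsets of $\{1,\dots,2M\}$. In the second, let it consist of the positive part and the negative part of each nonconstant row of the $2M\times2M$ Sylvester–Hadamard matrix.

**Lemma 5** *Let $b_1,\dots,b_{2M}$ be integers whose sums over any two members of $\mathcal H$ differ by less than an integer $\omega\ge1$. Put $E=\omega$ in the first version and $E=2\omega^2$ in the second. Then for one of these integers, $b^*$, every such sum differs from $Mb^*$ by less than $E$.*

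*Proof.* In the first version, let $b^*$ be the $M$th smallest of the integers. Then $Mb^*$ lies between the least and the greatest sum.

In the second version, let $\mu$ be the mean and let $b^*$ be a $b_i$ nearest to it. Each nonconstant row has inner product less than $\omega$ in magnitude with $b$. Parseval's identity gives $\sum(b_i-\mu)^2<\omega^2$. By integrality,
$$\sum|b_i-b^*|\le\sum(b_i-b^*)^2=\sum(b_i-\mu)^2+2M(\mu-b^*)^2<2\omega^2 .\qquad∎$$

For each equation $z_i+z_j=z_l$ of $\mathcal E$ and each family $F$, call $((F,i),(F,j),(F,l))$ a *triple*. Also count $(v,v,v)$ as a triple for $v=(Q,0)$ and $v=(R,0)$. Every triple $(u,u',v)$ satisfies $\Delta_u+\Delta_{u'}=\Delta_v$ and $y_u+y_{u'}=y_v$.

Call a set *tight* if it is negative but becomes positive when the unit is added. The sample $S$ consists of the sets below, with each tight set included both with and without the unit. Their labels follow directly from Table 2 and (2). Each tight set listed has margin $-\frac12$ or $-\frac32$.

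1. For each node $v$ and each $Z\in\mathcal H$, the set consisting of $\mathrm{tie}_v$, $o$ and the copies of $v^+$ indexed by $Z$ is tight. So is the set consisting of $\mathrm{tie}_v$, either copy of $[v]$ and the copies of $v^-$ indexed by $Z$.
2. Each $\mathrm{add}_v$ together with its base is tight. For each triple $(u,u',v)$, the set $\{\mathrm{add}_v,[u],[u']\}$ is tight, with distinct copies used if $u=u'$.
3. For each $j$, the set $\{\mathrm{add}_{(R,j)},[(P,j)],[(Q,j)]\}$ is positive.
4. For all copies of the counters, $\{\mathrm{low},\mathbf 1^+\}$ and $\{\mathrm{high},\mathbf 1^-,\text{unit}\}$ are positive, while $\{\mathrm{low},\mathbf 1^-\}$ and $\{\mathrm{high},\mathbf 1^+\}$ are negative.
5. The three copies of link 0 together with the unit are negative. Any copy of link $j+1$ together with any two copies of link $j$ has label $(-1)^j$, since $g_{j+1}+2g_j=(-1)^j$. The three copies of link $J$ together with any counter are positive.

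Now suppose that integer weights $W$ and a threshold $\Theta$ agree with $f$ on $S$. Let $\omega$ be the weight of the unit. Every listed tight set has weight in $(\Theta-\omega,\Theta)$, so $\omega\ge1$.

**Lemma 6** *If $\omega\le\Lambda$, then $\psi$ is satisfiable.*

*Proof.* With $E$ as in Lemma 5, both versions have $\omega\le E\le M/10$. By the sets in item 1, that lemma applies to the weights of the copies of $v^+$, and also to those of $v^-$. Let $\hat y_v$ be the resulting integer $b^*$ for $v^+$ minus the one for $v^-$. Comparing the two kinds of sets in item 1 shows that, for either copy of $[v]$,
$$|W([v])-W(o)-M\hat y_v|<\omega+2E\le3E .\tag{3}$$

For a triple $(u,u',v)$, item 2 gives $|W([u])+W([u'])-W([v])-W(o)|<\omega$. By (3),
$$M\,|\hat y_u+\hat y_{u'}-\hat y_v|<10E\le M ,$$
so $\hat y_u+\hat y_{u'}=\hat y_v$. Hence the integers
$$\hat z_j=\hat y_{(P,j)}+\hat y_{(Q,j)}-\hat y_{(R,j)}$$
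satisfy $\mathcal E$. The two extra triples give $\hat y_{(Q,0)}=\hat y_{(R,0)}=0$, and so $\hat z_0=\hat y_{\mathbf 1}$.

Compare the positive set in item 3 with the negative set formed by $\mathrm{add}_{(R,j)}$ and its base. By (3), $M\hat z_j>-9E$, so $\hat z_j\ge0$. Item 4 gives $0<W(\mathbf 1^+)-W(\mathbf 1^-)<\omega$ for all copies. Since $\hat y_{\mathbf 1}$ is one of these differences, $1\le\hat z_0\le\Lambda$. Lemma 2(iii) completes the proof. ∎

The links now turn a heavy unit into a heavy perceptron. Let $\gamma_j$ be the average weight under $W$ of the copies of link $j$, minus $\Theta/3$. Item 5 gives $\gamma_0<-\omega/3$. Averaging its inequalities over the choices of copies shows that $\gamma_{j+1}+2\gamma_j$ has sign $(-1)^j$. By induction,
$$(-1)^{j+1}\gamma_j>2^j\omega/3 .$$
As $J$ is even, the three copies of link $J$ weigh less than $\Theta-B^4\omega$ in total. By the last part of item 5, every counter weighs more than $B^4\omega$.

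If $\psi$ is unsatisfiable, Lemma 6 gives $\omega>\Lambda$. Summing over the counters,
$$\sum|W_i|>12MtB^4\Lambda=12\Lambda s/C_1 .$$
This proves part (b). The sample has $O(t|\mathcal H|+|\mathcal E|+Mt+J)$ members, and in the first version $d_0=60\Lambda+5$. The proof of Theorem 2 is complete. ∎

### 4.4 Consequences for Minimization and Learning

**Theorem 3** *There is an absolute constant $C$ such that the following holds for every fixed $d\ge C$, unless $\mathrm{RP}=\mathrm{NP}$. In none of the three models does an efficient algorithm output size at most $ds/C$ for all monotone 1-perceptrons of size at most $s$ and width at most $d$.*

*Proof.* Apply the first version of Theorem 2 with $\Lambda=\lfloor(d-5)/60\rfloor$. For a large enough $C$ we have $\Lambda\ge1$ and $d/C<\Lambda/C_0$. Since $d$ is fixed, $S$ can be listed in polynomial time.

Run the supposed algorithm on $f$, stopping it at its time bound. We can answer its queries from our representation of $f$, using Lemma 1 for equivalence queries. In the PAC model, use the uniform distribution on $S$ and $\epsilon=1/(2|S|)$. Accept if the output has size at most $ds/C$ and agrees with $f$ on $S$. A satisfiable formula is accepted with probability at least $2/3$ by (a). An unsatisfiable one is never accepted, by (b). ∎

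For fixed $d$, the minimal positive examples of $f$ can be listed in polynomial time. Theorem 3 therefore remains true when the algorithm is given this list as well.

**Theorem 4** *Fix $k\ge1$. Unless $\mathrm{RP}=\mathrm{NP}$, no efficient algorithm outputs a $k$-perceptron of size at most $s^{1.01}$ for all $k$-perceptrons of size at most $s$, either in the explicit model or in the PAC model with queries. For $k=1$ the same holds in the exact model.*

*Proof.* Apply the second version of Theorem 2 with $\Lambda=N^{10}$, so that $s=O(\Lambda^{94})$. Define
$$f_k(x,x')=f(x)\prod_{i=1}^{k-1}(2x'_i-1),\qquad S_k=S\times\{0,1\}^{k-1}.$$
Multiply a representation of $f$ by this product and expand it into monomials. Each monomial is $(1+h)/2$ for a conjunction $h$ of at most $k$ inputs. We obtain a representation of $f_k$ that is larger by a factor of at most $2\cdot3^k$. Thus we can write down $f_k$ in polynomial time, and its size is at most $s_k=2\cdot3^ks$ when $\psi$ is satisfiable.

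Now let $\psi$ be unsatisfiable, and let a $k$-perceptron of size $s'$ agree with $f_k$ on $S_k$. Write its sum of conjunctions as a multilinear polynomial $U(x,x')$, and form
$$\sum_{x'\in\{0,1\}^{k-1}}U(x,x')\prod_{i=1}^{k-1}(2x'_i-1).$$
This expression has sign $f(x)$ for $x\in S$. It equals the coefficient of $x'_1\cdots x'_{k-1}$ in $U$, so it is affine in $x$, with integer weights of total magnitude at most $2s'$. By (b), $s'\ge\Lambda s/(2C_0)$.

For large $N$ this exceeds $s_k^{1.01}=O(s\Lambda^{0.94})$. The simulation in the proof of Theorem 3, applied to $f_k$ and $S_k$, now decides satisfiability. ∎

The reductions are deterministic. For deterministic algorithms in the explicit and exact models, the assumption $\mathrm P\ne\mathrm{NP}$ therefore suffices in both theorems.

## 5 Future Work

Theorems 1 and 3 settle the problem for fixed width up to a constant factor. For unrestricted width, Theorem 4 shows that the exponent 2 obtained by boosting cannot be lowered to 1, but it does not identify the best exponent. We have not tried to optimize the value 1.01.

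Our lower bounds concern integer size and do not bound the number of nonzero real weights. In the explicit model that number is easy to minimize for $k=1$, since it suffices, apart from the constant term, to discard the irrelevant inputs. For $k\ge2$, we do not know whether queries allow the quadratic bound of Jackson and Craven on this number to be improved by a polynomial factor.

## References

Abasi, H., Abdi, A. Z., & Bshouty, N. H. (2014). Learning Boolean halfspaces with small weights from membership queries. arXiv:1405.1535.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2:319–342.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24:377–380.

Bradley, G. H., Hammer, P. L., & Wolsey, L. (1974). Coefficient reduction for inequalities in 0–1 variables. *Mathematical Programming*, 7:263–282.

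Feldman, V. (2009). Hardness of approximate two-level logic minimization and PAC learning with membership queries. *Journal of Computer and System Sciences*, 75:13–26.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Jackson, J. C. & Craven, M. W. (1996). Learning sparse perceptrons. In *Advances in Neural Information Processing Systems (volume 8)*.

Koch, C., Strassle, C., & Tan, L.-Y. (2023). Properly learning decision trees with queries is NP-hard. In *Proc. of the 64th Annual Symposium on Foundations of Computer Science*.

Kurz, S. (2012). On minimum sum representations for weighted voting games. *Annals of Operations Research*, 196:361–369.

Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley.

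Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proc. of the Symposium on the Mathematical Theory of Automata*.

OpenAI (2026). *Ten Advances in Mathematics and Theoretical Computer Science*, chapter on the closest vector problem.

Peled, U. N. & Simeone, B. (1985). Polynomial-time algorithms for regular set-covering and threshold synthesis. *Discrete Applied Mathematics*, 12:57–69.

Pitt, L. & Valiant, L. G. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984.
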